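# Minimax error and optimal sensor placement for object tracking with an unknown link

Claude

*Autonomous unpublished manuscript*

## Abstract

An object moves along a smooth path. Every $h$ time units, each of $n$ fixed sensors reports a noisy monotone function of its distance to the object. Maity et al. (2023) apply a predictor-corrector algorithm when this link function is known, and leave the unknown case open. We determine the minimax asymptotic tracking error, up to constants and optimized over all sensor placements, when the link is unknown and may itself drift gradually. For paths and links with two bounded derivatives, unit noise and $h\le1$, the error has order

$$h^2+(h/n)^{2/5}+(h/n^2)^{1/3}+(h/n^8)^{2/9}.$$

The last two terms are the price of not knowing the link. With a fixed number of sensors, the exponent of $h$ falls from $2/5$ to $2/9$. If only the slope of the link is controlled, the error stalls at order $n^{-2}$, even when neither the link nor the object changes. The rates are attained by a predictor-corrector recursion whose sensors form vernier scales on circles. A uniform grid is polynomially worse.

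## 1 Introduction

Predictor-corrector (PC) methods track the solution of a time-varying problem by anticipating its motion (Simonetto et al., 2016). Maity et al. (2023) study stochastic versions and ask how fast the tracking error decays with the time step $h$. Their running example is object tracking: a sensor at $X_i$ observes $f(\|X_i-\theta_t^\star\|^2)$ plus noise, where $\theta^\star_t$ is the position of the object. They take $f$ to be known and set the unknown case aside. The model comes from Patra et al. (2020), whose motivation is that signal attenuation is often unknown. Patra et al. obtain $\sqrt n$-consistent localization at a single time, with random sensors and a fixed noise level. This suggests that an unknown link costs only a constant factor.

We show that the cost in tracking is much larger. Frequent sampling averages out the noise but supplies no new sensor positions, and a small deformation of the link can imitate a displacement of the object at almost every sensor. We prove a lower bound for every placement and every algorithm. We then construct a placement and a PC algorithm that match it, with no logarithmic gap, for every integer smoothness $\beta\ge1$ of the path and every smoothness $\gamma\ge1$ of the link.

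The closest rates that we know arise in a different problem. For treatment effects under random design, with smoothness at most one, Gao and Han (2020) find three regimes up to logarithms. Two have the same form as our rates $\delta_1$ and $\delta_2$ below, and the idea of keeping only the best matched of about $n^2$ pairs appears there. Our problem requires a bound over all deterministic designs and for smoother links, where a new regime appears in which the optimal arrays shrink with $h$. Localization from the ordering of distances was studied by Yedavalli and Krishnamachari (2008), and Ellenberg and Jain (2019) obtain the scale $n^{-2}$ in ordinal embedding by counting near ties. Pananjady and Foster (2021) study single-index models at low noise under random design.

We borrow three tools. The lower bound uses interpolation with vanishing derivatives, in the manner of Whitney (1934). The placement uses the arithmetic of the vernier scale, which also underlies coprime arrays (Vaidyanathan and Pal, 2011). The recursion is a tracking filter of the type in Khasminskii and Liptser (2003), written in the coordinates of a Laguerre network (Wahlberg, 1991).

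Section 2 describes the model and the algorithm, Section 3 states the bounds, and Section 4 gives three applications. Section 5 concludes. All proofs are in Appendix A.

## 2 Framework and Algorithm

Fix $d\ge2$. A *placement* is a list $X=(X_1,\dots,X_n)$ of points of $[-11,11]^d$, with repetitions allowed. The object stays in the unit ball. At step $k$ we observe

$$Y_{i,k}=f_{kh}\big(\|X_i-\theta^\star_{kh}\|^2\big)+\sigma\epsilon_{i,k},\qquad 1\le i\le n,$$

where the $\epsilon_{i,k}$ are independent standard normal variables and the increasing links $f_t$ are unknown. Decreasing links are covered by changing the sign of $Y$.

**Definition 2.1 (Asymptotic tracking error).** A *tracker* outputs $\hat\theta_k$ as a possibly randomized function of the readings before step $k$. Its asymptotic tracking error is

$$\mathrm{ATE}=\limsup_{k\to\infty}\mathbb E\|\hat\theta_k-\theta^\star_{kh}\|.$$

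Throughout, $\beta\ge1$ is an integer, $\gamma\ge1$ is real and $p=\lceil\gamma\rceil$. All constants, including $c$ and $C$, are positive and depend only on $(d,\beta,\gamma)$.

Without $f_t$ we cannot evaluate the gradient of the least squares risk. We use symmetry instead: on a circle, two sensors that are mirror images about the direction of the object have the same mean reading under every link.

**Rings.** For $j=1,\dots,d$, with indices taken modulo $d$, ring $j$ consists of the points

$$-10e_{j+1}+s(\cos\varphi\; e_{j+1}+\sin\varphi\; e_j),$$

where the radius $s\in(0,1]$ is a tuning parameter. The *bearing* of a point $\theta$ of the unit ball from ring $j$ is

$$\alpha_j=\arctan\frac{\theta_j}{10+\theta_{j+1}}\in[-\tfrac18,\tfrac18].$$

The squared distance from $\theta$ to the point of the ring at angle $\varphi$ is

$$A-2s\rho\cos(\varphi-\alpha_j),\tag{1}$$

where $A=\|\theta+10e_{j+1}\|^2+s^2$ and $\rho=\{(10+\theta_{j+1})^2+\theta_j^2\}^{1/2}\in[9,11]$.

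**Vernier placement.** Choose integers $1\le K\le N$ and put $\tau=K/(4N^2)$. Each ring carries $(3p+1)N$ sensors, at the angles

$$\varphi^+_{i,m}=\frac\pi2+\frac{i}{4N}+m\tau\qquad(-2N<i\le N,\ 0\le m<p),$$

$$\varphi^-_{i'}=-\frac\pi2+\frac{i'(N+1)}{4N^2}\qquad(0\le i'<N).$$

Every integer $l$ can be written uniquely as $l=iN+i'(N+1)$ with $0\le i'<N$. Explicitly, $i'=l\bmod N$ and $i=\lfloor l/N\rfloor-i'$. If $-N^2\le l<N^2+N$, then $-2N<i\le N$ and

$$\varphi^+_{i,0}+\varphi^-_{i'}=l/(4N^2).\tag{2}$$

So $O(N)$ sensors provide mirror pairs for order $N^2$ equally spaced directions.

**Score.** Fix a ring and write $Y^+_{i,m}$ and $Y^-_{i'}$ for its readings at step $k$. For a trial bearing $|a|\le1/8$, let $\mathcal L(a)$ be the set of the $K$ integers in $[8N^2a,\,8N^2a+K)$. For $l\in\mathcal L(a)$, with associated indices $(i,i')$, put

$$z=\cos(\varphi^-_{i'}-a),\qquad z_m=\cos(\varphi^+_{i,m}-a),\qquad v_m=\prod_{m'\ne m}\frac{z-z_{m'}}{z_m-z_{m'}}.$$

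The $v_m$ are Lagrange interpolation weights, and $v_0=1$ when $p=1$. The score is

$$Z_k(a)=\frac1{sK}\sum_{l\in\mathcal L(a)}\Big(\sum_{m=0}^{p-1}v_mY^+_{i,m}-Y^-_{i'}\Big).\tag{3}$$

For general $a$, let $\bar a$ be its projection onto $[-1/8,1/8]$ and set $Z_k(a)=Z_k(\bar a)+a-\bar a$.

Let $\mathbf 1\in\mathbb R^\beta$ be the vector of ones. Let $J$ be the $\beta\times\beta$ matrix with ones strictly below the diagonal and zeros elsewhere.

> **Algorithm 1: Vernier predictor-corrector method**
>
> **Require:** $N$, $K$, $s$ and a learning rate $\eta>0$.
>
> Give each ring a state $x_0=0\in\mathbb R^\beta$. For $k\ge0$:
>
> 1. On each ring, set $a_k=\mathbf 1^\top x_k$. Write $a_{k,j}$ for the value on ring $j$.
> 2. Output the solution $\hat\theta_k$ of the linear system $\theta_j=(10+\theta_{j+1})\tan\bar a_{k,j}$, $1\le j\le d$.
> 3. Read the sensors. On each ring, update $x_{k+1}=(I+\eta J)x_k-\eta Z_k(a_k)\mathbf 1$.

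The system in step 2 has a unique solution because $|\tan\bar a_{k,j}|<1/2$. For $\beta=2$, let $\dot a_k$ be $\eta/h$ times the first coordinate of $x_k$. The update then takes the familiar PC form

$$a_{k+1}=a_k+h\dot a_k-2\eta Z_k(a_k),\qquad \dot a_{k+1}=\dot a_k-(\eta^2/h)Z_k(a_k).$$

## 3 Theoretical properties: a lower bound and its attainment

**Assumption 3.1.** The path $\theta^\star$ is $C^\beta$, and its derivatives of orders $0,\dots,\beta$ have norm at most $1$.

**Assumption 3.2.** Each $f_t$ lies in the class $\mathcal F_\gamma$ of $C^1$ functions $f:\mathbb R\to\mathbb R$ with $1/2\le f'\le2$ which, if $\gamma>1$, are $C^{p-1}$ and satisfy

$$|f^{(j)}|\le1\quad(2\le j<p),\qquad |f^{(p-1)}(r)-f^{(p-1)}(r')|\le|r-r'|^{\gamma-p+1}.$$

**Assumption 3.3.** The link drifts gradually: $|\partial_t^jf_t(r)|\le1$ for $1\le j\le\beta$ and all $t,r$.

Any positive bound in Assumption 3.3, however small, gives the same results with different constants. Under these assumptions define

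$$R(X,h)=\inf_{\text{trackers}}\ \sup_{\theta^\star,f}\ \mathrm{ATE},\qquad R_n(h)=\inf_XR(X,h).$$

The answer involves four rates:

$$\delta_0=h^\beta,\qquad \delta_1=\Big(\frac{\sigma^2h}{n}\Big)^{\frac1{2+1/\beta}},\qquad \delta_2=\Big(\frac{\sigma^2h}{n^2}\Big)^{\frac1{2+1/\beta+1/\gamma}},\qquad \delta_3=\Big(\frac{(\sigma^2h)^{\gamma-1}}{n^{4\gamma}}\Big)^{\frac1{2\gamma+(\gamma-1)/\beta}}.$$

In particular, $\delta_3=n^{-2}$ when $\gamma=1$. Put $\delta_\star=\min\{1,\max(\delta_0,\delta_1,\delta_2,\delta_3)\}$.

**Theorem 3.4 (Lower bound).** For all $n\ge1$, all $h,\sigma>0$ and every placement $X$, we have $R(X,h)\ge c\,\delta_\star$.

The last three rates have a common origin. For a target accuracy $\delta\in(0,1]$, put $q=n^2\delta^{1/\gamma}$ and define the *effective number of sensors*

$$n_{\rm eff}(\delta)=\begin{cases}\min\{n,q\},&q>1,\\ q^{2\gamma/(\gamma-1)},&q\le1,\ \gamma>1,\\ 0,&q\le1,\ \gamma=1.\end{cases}$$

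For $\gamma>1$ this is the minimum of $n$, $q$ and $q^{2\gamma/(\gamma-1)}$. Direct substitution gives, for every $\gamma\ge1$,

$$\delta\le\max(\delta_1,\delta_2,\delta_3)\iff n_{\rm eff}(\delta)\,\delta^{2+1/\beta}\le\sigma^2h.\tag{4}$$

The next lemma shows that the link can conceal a displacement of order $\delta$ from all but the equivalent of $n_{\rm eff}(\delta)$ sensors, wherever they are placed. For a base point $\theta_0$, write

$$r_i=\|X_i-\theta_0\|^2,\qquad w_i=2\langle\theta_0-X_i,e_1\rangle.$$

For smooth $\psi$, let $\|\psi\|_\gamma$ be the maximum of $\sup|\psi^{(j)}|$ over integers $1\le j\le\gamma$ and of the $(\gamma-p+1)$-Hölder seminorm of $\psi^{(p-1)}$.

**Lemma 3.5 (Masking).** For every placement and every $\delta\in(0,1]$, there are $\theta_0$ with $\|\theta_0\|\le1/2$ and $\psi\in C^\infty(\mathbb R)$ such that

$$\sup|\psi|\le C,\qquad\|\psi\|_\gamma\le C/\delta,\qquad\sum_{i=1}^n\big(w_i-\psi(r_i)\big)^2\le C\,n_{\rm eff}(\delta).$$

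The vernier placement achieves this effective number, with $s^2K$ in the role of $n_{\rm eff}$.

**Theorem 3.6 (Vernier predictor-corrector method).** There are constants $N_0$ and $\eta_0$ such that, for $N\ge N_0$, $1\le K\le N$, $0<s\le1$ and $0<\eta\le\eta_0$, Algorithm 1 satisfies

$$\mathrm{ATE}\le C\left\{s^{\gamma-1}\Big(\frac K{N^2}\Big)^\gamma+\Big(\frac h\eta\Big)^\beta+\sigma\sqrt{\frac{\eta}{s^2K}}\right\}$$

under Assumptions 3.1 and 3.2.

This bound does not use Assumption 3.3, so the link may change arbitrarily between steps. The noise need only be independent and centered, with variance at most $\sigma^2$.

**Corollary 3.7 (Minimax rate).** Let $n_0=d(3p+1)N_0$. For all $n\ge n_0$ and $h,\sigma>0$,

$$c\,\delta_\star\le R_n(h)\le C\,\delta_\star.$$

For comparison we record the rate for a known link. It is the classical rate of nonparametric regression (Stone, 1980), and we claim no novelty for it.

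**Proposition 3.8 (Known link).** If $f_t\equiv f\in\mathcal F_\gamma$ is known and $n\ge d+1$, the minimax ATE over placements has order $\min\{1,\max(\delta_0,\delta_1)\}$.

**Remark 3.9 (The rates stated by Maity et al.).** The lower bound in Proposition 3.8 holds, with the same proof, for linear regression with a fixed design. For $\beta=2$ it has order $h^{2/5}$. Hence the rates $O(h^{6/5})$ and $O(h^{7/10})$ stated in §4.1 of Maity et al. (2023) cannot hold. When their error recursions are unrolled, a geometric sum of order $1/\eta$ that multiplies the noise terms is dropped. We therefore use $h^{2/5}$ as the known-link benchmark.

## 4 Applications

### 4.1 How many sensors does an unknown link require?

Take $\beta=2$, as in Maity et al. (2023), together with $\gamma=2$, $\sigma=1$ and $h\le1$. For $n\ge n_0$, Corollary 3.7 and the tuning in its proof give the following.

| Number of sensors | Order of $R_n(h)$ | Tuning that attains it |
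|---|---|---|
| $n\le h^{-1/10}$ | $h^{2/9}n^{-16/9}$ | shrinking rings, $K\asymp1$ |
| $h^{-1/10}\le n\le h^{-1/4}$ | $h^{1/3}n^{-2/3}$ | unit rings, $1\lesssim K\lesssim n$ |
| $h^{-1/4}\le n\le h^{-4}$ | $h^{2/5}n^{-2/5}$ | unit rings, $K\asymp n$ |
| $n\ge h^{-4}$ | $h^2$ | unit rings, $K\asymp n$ |

An unknown link therefore costs only a constant factor exactly when $n\gtrsim h^{-1/4}$. For general smoothness and fixed $n\ge n_0$,

$$R_n(h)\asymp h^{\beta(\gamma-1)/(2\beta\gamma+\gamma-1)}\qquad(h\to0),$$

with constants that now depend on $n$ and $\sigma$. For every finite $\gamma$, this exponent is strictly below the known-link exponent $\beta/(2\beta+1)$.

### 4.2 Time-invariant links and the uniform grid

Let $R^{\rm fix}(X,h)\le R(X,h)$ be the minimax error when the unknown link is constant in time. The next two bounds hold even for a motionless object and noiseless readings.

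**Proposition 4.1 (Every placement has an error floor).** If any two distinct sensor positions are at least $D\in(0,1]$ apart, then $R^{\rm fix}(X,h)\ge c\,n^{-2\gamma}D^{\gamma-1}$ for all $h$.

So no single placement has error tending to zero with $h$. For $\gamma=1$ the bound does not involve $D$. Together with Corollary 3.7, it shows that $\inf_XR^{\rm fix}(X,h)\asymp n^{-2}$ for all sufficiently small $h$.

**Proposition 4.2 (Uniform grid).** For an integer $m\ge1$, let $X=m^{-1}\mathbb Z^d\cap[-1,1]^d$, so that $n=(2m+1)^d$. Then $R^{\rm fix}(X,h)\ge c\,n^{-2\gamma/d}$ for all $h$.

The simulations of Maity et al. (2023) use such a grid, with a known link. The vernier placement with $s=K=1$ is also independent of $h$. By Theorem 3.6 with $\eta=\sqrt h$, its limiting error as $h\to0$ is $O(n^{-2\gamma})$. Its exponent is thus at least $d$ times that of the grid.

### 4.3 Regression with a fixed design and an unknown link

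The same rates govern the least squares example of Maity et al. (2023) once a link is inserted. Suppose

$$Y_{i,k}=f_{kh}\big(x_{i0}+\langle x_i,\theta^\star_{kh}\rangle\big)+\sigma\epsilon_{i,k},\qquad(x_{i0},x_i)\in[-121,121]^{d+1}.$$

The first coefficient is normalized to one, as is usual in single-index models.

**Corollary 4.3.** Under Assumptions 3.1–3.3 and for $n\ge n_0$, the minimax ATE over all such fixed designs has order $\delta_\star$.

## 5 Conclusion

We found the minimax tracking error for an unknown, gradually drifting link, together with a placement and a PC algorithm that attain it. When sensors are few, the roughness of the link limits the benefit of faster sampling, however smooth the path is.

For a link that is exactly constant in time, our bounds match when $\delta_0$ or $\delta_1$ is the largest rate, and when $\gamma=1$ and $\delta_3$ is the largest. In the other cases we do not know whether the object's own motion can calibrate the link and improve on $\delta_\star$. Our tuning also requires knowledge of $\beta$, $\gamma$ and $\sigma$.

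## A Supplementary results and proofs

### A.1 The lower bound

**Proof of Lemma 3.5.** Write $D_{ij}=\|X_i-X_j\|$, so that $|w_i-w_j|\le2D_{ij}$. Let $\kappa\in(0,1]$ be a constant chosen below. Say that $i$ and $j$ *clash* if

$$|r_i-r_j|^\gamma<\kappa\delta D_{ij}.$$

Sensors at the same position never clash. Let $E$ be the sum of $D_{ij}^2$ over clashing pairs.

*Step 1: some $\theta_0$ has $E\le Cn_{\rm eff}(\delta)$.* Draw $\theta_0$ uniformly from the ball of radius $1/2$. Its projection onto any unit vector has density at most $C$, and

$$r_i-r_j=\|X_i\|^2-\|X_j\|^2-2\langle\theta_0,X_i-X_j\rangle.$$

Hence, whenever $D_{ij}>0$,

$$\mathbb P(|r_i-r_j|<y)\le Cy/D_{ij}\qquad(y>0).\tag{5}$$

Taking $\kappa$ small enough, we obtain

$$\mathbb P(i\text{ and }j\text{ clash})\le\frac{q}{4n^2}\,D_{ij}^{1/\gamma-1}.\tag{6}$$

There are three cases.

- If $q>1$, then (6) and $D_{ij}\le C$ give $\mathbb EE\le Cq$. This suffices when $q\le n$. When $q>n$, the lemma holds trivially with $\psi=0$, so we exclude that case.
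- If $q\le1$ and $\gamma=1$, then with probability at least $3/4$ there is no clash, and $E=0$.
- If $q\le1$ and $\gamma>1$, put $D_*=q^{\gamma/(\gamma-1)}$, so that $qD_*^{1/\gamma-1}=1$. By (6), the probability that some pair with $D_{ij}>D_*$ clashes is at most $1/4$. The other pairs contribute at most $qD_*^{1+1/\gamma}/4=D_*^2/4$ to $\mathbb EE$. By Markov's inequality, $E\le D_*^2=n_{\rm eff}(\delta)$ with probability at least $1/2$.

Fix such a $\theta_0$.

*Step 2: interpolation.* Let $S$ be a maximal set of indices with no clash. If $i,j\in S$ and $r_i=r_j$, then $D_{ij}=0$, so $w_i=w_j$. Call the values $r_i$, $i\in S$, the knots. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Between consecutive knots $r_i<r_j$, with gap $g=r_j-r_i$, put

$$\psi(r)=w_i+(w_j-w_i)\,\chi\big((r-r_i)/g\big).$$

Extend $\psi$ by constants beyond the extreme knots. If there is only one knot $r_i$, take $\psi\equiv w_i$. Then $\psi$ is smooth, $|\psi|\le C$, and all derivatives of $\psi$ vanish at the knots.

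Since $i$ and $j$ do not clash, $|w_j-w_i|\le2g^\gamma/(\kappa\delta)$. On their gap, therefore,

$$|\psi^{(l)}|\le Cg^{\gamma-l}/\delta\qquad(1\le l\le p).$$

As $g\le C$, this is at most $C/\delta$ for $l\le\gamma$, which settles the case $\gamma=1$. For $\gamma>1$ and $r,r'$ in the same gap,

$$|\psi^{(p-1)}(r)-\psi^{(p-1)}(r')|\le Cg^{\gamma-p}|r-r'|/\delta\le C|r-r'|^{\gamma-p+1}/\delta.$$

If knots separate $r$ from $r'$, compare each point with the nearest knot between them, where $\psi^{(p-1)}=0$. This at most doubles the constant. Thus $\|\psi\|_\gamma\le C/\delta$.

*Step 3: residuals.* The residual $w_i-\psi(r_i)$ vanishes for $i\in S$. By maximality, each $i\notin S$ clashes with some $j\in S$. Taylor's theorem at the knot $r_j$ gives

$$|\psi(r_i)-w_j|\le C|r_i-r_j|^\gamma/\delta\le CD_{ij}.$$

So $|w_i-\psi(r_i)|\le CD_{ij}$. Different indices $i\notin S$ give different pairs, and the sum of squared residuals is at most $CE$. ∎

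**Proof of Theorem 3.4.** Take $\delta=\delta_\star$, and take $\theta_0$ and $\psi$ from Lemma 3.5. For $0\le u\le c_0\delta$, with $c_0$ a small constant, consider two configurations of position and link:

$$\mathsf M(u):\ \ \theta_0+ue_1,\ \ f(r)=r;\qquad\qquad\mathsf S(u):\ \ \theta_0,\ \ f(r)=r+u^2+u\psi(r).$$

Both links lie in $\mathcal F_\gamma$, because $u\|\psi\|_\gamma\le1/2$. Since $\|X_i-\theta_0-ue_1\|^2=r_i+uw_i+u^2$, the mean readings of sensor $i$ in the two configurations differ by

$$u\big(w_i-\psi(r_i)\big).\tag{7}$$

Put $T=\delta^{1/\beta}$ and $t_m=mh\lceil3T/h\rceil$ for $m\ge1$. Fix a smooth $\Phi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\Phi(0)=1$. Set

$$u(t)=c_0\delta\sum_{m\ge1}\Phi\big((t-t_m)/T\big).$$

Each $\omega\in\{\mathsf M,\mathsf S\}^{\mathbb N}$ defines an instance. On $[t_m-T,t_m+T]$ use configuration $\omega_m(u(t))$, and elsewhere use $\mathsf M(0)=\mathsf S(0)$. The pieces join smoothly. For $0\le j\le\beta$ we have $|u^{(j)}|\le Cc_0\delta^{1-j/\beta}\le Cc_0$. Since also $|\psi|\le C$, Assumptions 3.1–3.3 hold for small $c_0$.

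Let $\omega$ and $\omega'$ differ only in coordinate $m$, and let $P$ and $P'$ be the laws of the readings before time $t_m$. The means differ only at sampling times in $(t_m-T,t_m)$. If $\delta\le\delta_0$, then $T\le h$, there are no such times, and $P=P'$. Otherwise $\delta\le\max(\delta_1,\delta_2,\delta_3)$. There are at most $T/h$ such times, so (7), Lemma 3.5 and (4) give

$$\mathrm{KL}(P,P')\le\frac Th\cdot\frac{C\delta^2n_{\rm eff}(\delta)}{2\sigma^2}\le C.$$

Fix a tracker, and let

$$\ell_m(\omega)=\mathbb E_\omega\min\{\|\hat\theta_{t_m/h}-\theta^\star_{t_m}\|,\ c_0\delta\}.$$

The two positions at time $t_m$ are $c_0\delta$ apart, so the two truncated losses of any output sum to at least $c_0\delta$. We use the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6). It gives $\ell_m(\omega)+\ell_m(\omega')\ge2c\delta$.

Now draw the coordinates of $\omega$ independently and uniformly. The average of $\ell_m(\omega)$ is at least $c\delta$ for every $m$. The $\ell_m$ are uniformly bounded, so by the reverse Fatou lemma the average of $\limsup_m\ell_m(\omega)$ is also at least $c\delta$. Some fixed $\omega$ therefore has $\mathrm{ATE}\ge c\delta$. ∎

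### A.2 The upper bound

**Lemma A.1 (Score).** Let $N\ge N_0$. Fix a ring and a step $k$, and let $\alpha$ be the true bearing. For each $a\in\mathbb R$,

$$\mathbb EZ_k(a)=\lambda(a-\alpha)+b,\qquad\operatorname{Var}Z_k(a)\le\frac{C\sigma^2}{s^2K},$$

where $\lambda\in[1,110]$ and $|b|\le Cs^{\gamma-1}\tau^\gamma$. Both $\lambda$ and $b$ may depend on $a$ and $k$.

**Proof.** Take $N_0\ge p$, and first suppose $|a|\le1/8$. Fix $l\in\mathcal L(a)$, and abbreviate $\varphi_m=\varphi^+_{i,m}$ and $\varphi^-=\varphi^-_{i'}$. Since $\tau\le1/(4N)$, for every $|x|\le1/8$ the angles $\varphi_m-x$ and $x-\varphi^-$ lie in

$$\mathcal I=[\pi/2-5/8,\ \pi/2+5/8],$$

on which $\sin\ge3/4$. By (2), $(\varphi_m-a)-(a-\varphi^-)\in[0,p\tau)$. Consequently $|z_m-z|\le p\tau$, while $|z_m-z_{m'}|\ge3\tau/4$ for $m\ne m'$. It follows that $|v_m|\le(4p/3)^{p-1}$.

*Variance.* Suppose two elements of $\mathcal L(a)$ shared the index $i'$ or the index $i$. Their difference would then be divisible by $N$ or by $N+1$. This is impossible, because it is nonzero and smaller than $N$ in absolute value. So the $K$ summands of (3) use disjoint sets of sensors, and the variance bound follows.

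*Mean.* Let $f$, $A$ and $\rho$ take their true values at step $k$, and put $F(y)=f(A-2s\rho y)$. By (1), the summand indexed by $l$ has mean $M(\alpha)$, where

$$M(x)=\sum_mv_mF\big(\cos(\varphi_m-x)\big)-F\big(\cos(\varphi^--x)\big).$$

At $x=a$ this equals $\sum_mv_mF(z_m)-F(z)$. The weights reproduce polynomials of degree less than $p$. Subtracting the Taylor polynomial of $F$ at $z$ of degree $p-1$ therefore gives

$$|M(a)|\le C(s\tau)^\gamma.$$

Next put $G(y)=f'(A-2s\rho\cos y)\sin y$. This function is odd and takes values in $[3/8,2]$ on $\mathcal I$. Differentiating,

$$-M'(x)=2s\rho\Big\{\sum_mv_mG(\varphi_m-x)+G(x-\varphi^-)\Big\}.$$

If $\gamma=1$, the sum over $m$ equals $G(\varphi_0-x)$. If $\gamma>1$, then $G$ is Hölder with exponent $\gamma'=\min(\gamma-1,1)$ and constant $C$. Since $\sum_mv_m=1$, the sum differs from $G(\varphi_0-x)$ by at most $C\tau^{\gamma'}$, which is at most $1/4$ for large $N_0$.

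In both cases the expression in braces lies in $[1/2,5]$, so $-M'(x)/s\in[9,110]$ for $|x|\le1/8$. Integrating from $a$ to $\alpha$ and averaging over $l$ proves the claim for $|a|\le1/8$.

For $|a|>1/8$ the mean is $\lambda(\bar a-\alpha)+(a-\bar a)+b$. As $\bar a$ lies between $\alpha$ and $a$, this equals $\lambda'(a-\alpha)+b$ for some $\lambda'\in[1,110]$. ∎

**Lemma A.2 (Tracking with an unknown gain).** Let $\Delta$ denote the forward difference, and let $(\alpha_k)$ be a deterministic sequence with $|\Delta^\beta\alpha_k|\le Ch^\beta$. Suppose that $x_0=0$, $a_k=\mathbf 1^\top x_k$ and

$$x_{k+1}=(I+\eta J)x_k-\eta\{\lambda_k(a_k-\alpha_k)+b_k+\xi_k\}\mathbf 1.$$

Assume that $\lambda_k\in[1,110]$ and $b_k\in[-B,B]$ are determined by the past. Assume also that, given the past, $\xi_k$ has mean zero and variance at most $V$. Then for $\eta\le\eta_0=1/\{2(111\beta)^2\}$,

$$\limsup_k\mathbb E(a_k-\alpha_k)^2\le C\{B^2+(h/\eta)^{2\beta}+\eta V\}.$$

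**Proof.** The row vector $\mathbf 1^\top J^j$ has its first $\beta-j$ entries positive and the others zero. So these vectors form a basis for $0\le j<\beta$, and we may define $x_k^\star$ by

$$\mathbf 1^\top J^jx^\star_k=\eta^{-j}\Delta^j\alpha_k\qquad(0\le j<\beta).$$

Let $g_k=x^\star_{k+1}-(I+\eta J)x^\star_k$. Then $\mathbf 1^\top J^jg_k=0$ for $j<\beta-1$. Since $J^\beta=0$, we also have $\mathbf 1^\top J^{\beta-1}g_k=\eta^{1-\beta}\Delta^\beta\alpha_k$. Hence $\|g_k\|\le C\eta(h/\eta)^\beta$.

The error $y_k=x_k-x_k^\star$ satisfies $\mathbf 1^\top y_k=a_k-\alpha_k$ and

$$y_{k+1}=(I+\eta A_k)y_k-\eta(b_k+\xi_k)\mathbf 1-g_k,\qquad A_k=J-\lambda_k\mathbf 1\mathbf 1^\top.$$

Because $J+J^\top=\mathbf 1\mathbf 1^\top-I$,

$$A_k+A_k^\top=(1-2\lambda_k)\mathbf 1\mathbf 1^\top-I\preceq-I.$$

Also $\|A_k\|\le111\beta$. Thus $\|I+\eta A_k\|^2\le1-\eta+\eta^2(111\beta)^2\le(1-\eta/4)^2$.

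Put $H=C\{B+(h/\eta)^\beta\}$. Conditioning on the past, and then using convexity of the square,

$$\begin{aligned}\mathbb E\big[\|y_{k+1}\|^2\mid\text{past}\big]&\le\{(1-\eta/4)\|y_k\|+\eta H\}^2+\beta\eta^2V\\&\le(1-\eta/4)\|y_k\|^2+4\eta H^2+\beta\eta^2V.\end{aligned}$$

Summing the geometric series gives $\limsup_k\mathbb E\|y_k\|^2\le16H^2+4\beta\eta V$. Finally, $(a_k-\alpha_k)^2\le\beta\|y_k\|^2$. ∎

**Proof of Theorem 3.6.** Each bearing is a smooth function on a neighborhood of the unit ball. By Assumption 3.1, its $\beta$-th time derivative along the path is bounded by $C$, so its $\beta$-th difference is bounded by $Ch^\beta$. The noise at step $k$ is independent of the past. By Lemma A.1, Lemma A.2 applies on each ring with

$$B=Cs^{\gamma-1}\tau^\gamma,\qquad V=C\sigma^2/(s^2K).$$

It remains to convert bearings into positions. Suppressing $k$, we have

$$\hat\theta_j-\theta^\star_j=(\hat\theta_{j+1}-\theta^\star_{j+1})\tan\bar a_j+(10+\theta^\star_{j+1})(\tan\bar a_j-\tan\alpha_j).$$

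Since $|\tan\bar a_j|\le1/2$ and $|\bar a_j-\alpha_j|\le|a_j-\alpha_j|$, it follows that $\|\hat\theta-\theta^\star\|\le C\|a-\alpha\|$. The theorem follows from Jensen's inequality. ∎

**Proof of Corollary 3.7.** The lower bound is Theorem 3.4. If $\delta_\star>1/2$, the output $\hat\theta_k=0$ gives the upper bound. Otherwise put $\delta=2\delta_\star$. Then $\delta>h^\beta$, and (4) gives $n_{\rm eff}(\delta)\delta^{2+1/\beta}>\sigma^2h$.

Take $N=\lfloor n/(d(3p+1))\rfloor\asymp n$ and ignore any leftover sensors. With $q=n^2\delta^{1/\gamma}$, choose $s$ and $K$ as follows.

- If $q>1$, take $s=1$ and $K=\min\{N,\lceil N^2\delta^{1/\gamma}\rceil\}$. Then $K/N^2\le\delta^{1/\gamma}+N^{-2}\le C\delta^{1/\gamma}$ and $K\ge c\min\{n,q\}$.
- If $q\le1$, then $\gamma>1$, because $n_{\rm eff}(\delta)>0$. Take $K=1$ and $s=q^{\gamma/(\gamma-1)}$. Then $s^{\gamma-1}N^{-2\gamma}=(n/N)^{2\gamma}\delta$ and $s^2K=n_{\rm eff}(\delta)$.

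In both cases the first term in Theorem 3.6 is at most $C\delta$, and $s^2K\ge c\,n_{\rm eff}(\delta)$. Take $\eta=\eta_0h\delta^{-1/\beta}\le\eta_0$. Then $(h/\eta)^\beta\le C\delta$ and

$$\frac{\sigma^2\eta}{s^2K}\le\frac{C\sigma^2h}{\delta^{1/\beta}n_{\rm eff}(\delta)}\le C\delta^2.\qquad∎$$

### A.3 The remaining statements

**Proof of Proposition 3.8.** Let $\delta=\min\{1,\max(\delta_0,\delta_1)\}$. For the lower bound, repeat the proof of Theorem 3.4 with $\theta_0=0$ and the known link in both configurations. The mean readings differ by at most $Cu$ at each sensor, so $n$ replaces $n_{\rm eff}(\delta)$.

For the upper bound we may assume $\delta<1$. Put $\lfloor n/(d+1)\rfloor$ sensors at each of $0,e_1,\dots,e_d$. At each site, track the squared distance to the object with the score $2(f(a)-\bar Y)$, where $\bar Y$ is the average reading at that site. Lemma A.2 applies with $\lambda_k\in[1,4]$, $B=0$ and $V\le C\sigma^2/n$. Taking $\eta=\eta_0h\delta^{-1/\beta}$ gives error at most $C\delta$. The position is recovered from the identity $2\theta_j=1+\|\theta\|^2-\|\theta-e_j\|^2$. ∎

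**Proof of Proposition 4.1.** Take $\delta=n^{-2\gamma}D^{\gamma-1}$, so that $qD^{1/\gamma-1}=1$. By (6), some $\theta_0$ has no clashing pair. Step 2 of the proof of Lemma 3.5 then gives $\psi$ with $\|\psi\|_\gamma\le C/\delta$ and $\psi(r_i)=w_i$ for every $i$.

By (7), the time-invariant configurations $\mathsf M(c_0\delta)$ and $\mathsf S(c_0\delta)$ generate the same law for all the readings. Their positions are $c_0\delta$ apart, so any tracker has $\mathrm{ATE}\ge c_0\delta/2$ on one of them. ∎

**Proof of Proposition 4.2.** Put $\zeta=1/(8m^2)$ and $\theta_0=\zeta e_1$. Fix a smooth $1$-periodic function $W$ with $W(y)=y$ for $|y|\le1/4$. Each $m^2\|X_i\|^2$ is an integer, and

$$m^2(r_i-\zeta^2)=m^2\|X_i\|^2-\langle X_i,e_1\rangle/4.$$

Therefore $\psi(r)=2\zeta+8W(m^2(r-\zeta^2))$ satisfies

$$\psi(r_i)=2\zeta-2\langle X_i,e_1\rangle=w_i$$

for every $i$. Moreover $\|\psi\|_\gamma\le Cm^{2\gamma}$. Conclude as in the previous proof, with $\delta=m^{-2\gamma}\ge n^{-2\gamma/d}$. ∎

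**Proof of Corollary 4.3.** For the upper bound, take the vernier placement and use the design rows $(\|X_i\|^2,-2X_i)$. These are admissible because $\|X_i\|\le11$. The readings are then those of the tracking model with link $r\mapsto f_t(r-\|\theta^\star_t\|^2)$. This link lies in $\mathcal F_\gamma$, so Theorem 3.6 applies with the same tuning.

For the lower bound, put $r_i=x_{i0}+\langle x_i,\theta_0\rangle$ and $w_i=\langle x_i,e_1\rangle$. Let $D_{ij}$ be the distance between rows $i$ and $j$, and delete the term $u^2$ from $\mathsf S(u)$. Then (7) still holds, $r_i$ and $w_i$ are bounded, and $|w_i-w_j|\le D_{ij}$. The only other property of the model used in Section A.1 is (5).

If $\|x_i-x_j\|\ge D_{ij}/2$, then (5) follows from the same density bound. Otherwise $|x_{i0}-x_{j0}|\ge\sqrt3D_{ij}/2$, so

$$|r_i-r_j|\ge(\sqrt3/2-1/4)D_{ij}\ge D_{ij}/2$$

for all $\|\theta_0\|\le1/2$. In that case (5) holds with $C=2$. ∎
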